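\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfV}{\bm{V}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfeta}{\bm{\eta}}
\newcommand{\bfxi}{\bm{\xi}}
\allowdisplaybreaks[4]

\begin{document}

\title[Determination by Bivariate Margins]{Bivariate Margins Determine the
Stationary Models of de Haan and Pereira on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

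\begin{abstract}
\Citet{dehap06} introduced a normal, a double exponential and a $t$-model for
spatial extremes and computed their bivariate margins. \citet{aulfa11} studied
these models in $C[0,1]$, but their estimator still rests on a bivariate
probability. We ask whether a process can have all bivariate margins of such a
model without being that model.

For the three models the answer is no, among all max-infinitely divisible
processes, stationary or not. For log-concave kernels this follows from
comonotonicity. Our main result covers analytic kernels whose logarithm has one
inflection point on each half-line, including every $t$-density. Here the pairs
from any infinite set of sites in $[0,1]$ determine the joint law, although the
pairs from three sites need not. As a consequence, bivariate convergence of
exceedance probabilities implies their convergence in every dimension. For
general smooth, symmetric and unimodal kernels, margins of no fixed dimension
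are sufficient.
\end{abstract}

\maketitle

\section{Introduction}

Let $\psi$ be a continuous, positive and symmetric probability density on $\R$
which decreases on $[0,\infty)$, and let $\beta>0$. The \textit{standard extreme
value process} (EVP) $\bfeta=(\eta_t)_{t\in[0,1]}\in C[0,1]$ with kernel $\psi$
is the max-stable process given by
\begin{equation}\label{eqn:model}
P(\bfeta\le f)=\exp(-\norm f_D),\qquad
\norm f_D:=\int_{-\infty}^\infty\sup_{t\in[0,1]}
\bigl(\abs{f(t)}\psi(s-\beta t)\bigr)\,ds,
\end{equation}
where $f\le0$ is bounded with finitely many discontinuities. A corresponding
\textit{standard generalized Pareto process} (GPP) $\bfV$ satisfies
$P(\bfV\le f)=1-\norm f_D$ if $\norm f_\infty$ is small.

\Citet{dehap06} proposed this model with the normal, the double exponential and
the $t$-density for $\psi$. They derived the bivariate margins and suggested a
model check based on pairs of sites. Efficient estimation of $\beta$ from
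exceedances was investigated by \citet{falk11} for finitely many sites and by
\citet{aulfa11} for the interval. The estimator in the latter paper counts the
paths above a constant $c<0$ close to zero. Its Lemma~2.3 shows, however, that
\[
P(\bfV>c)=\abs c\int_{-\infty}^\infty\min(\psi(s),\psi(s-\beta))\,ds
=P(V_0>c,\,V_1>c),
\]
which is again a bivariate quantity. This raises the question of what the
functional hypothesis \eqref{eqn:model} adds to its bivariate consequences: Is
there another process with the same bivariate margins? We admit every
max-infinitely divisible process as a competitor. It need not be stationary,
max-stable or a moving maximum.

Put $\ell:=\log\psi$. The normal and the double exponential density satisfy the
condition
\begin{equation}\label{cond:A}
\ell\text{ is concave.}\tag{A}
\end{equation}
The $t$-density with $\alpha>0$ degrees of freedom has
$\ell'(s)=-(\alpha+1)s/(\alpha+s^2)$. It violates \eqref{cond:A} and satisfies,
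with $b=\sqrt\alpha$, the condition
\begin{equation}\label{cond:B}
\begin{gathered}
\ell'\text{ has a bounded holomorphic extension to a strip }
\Sigma=\set{z\in\mathbb C:\abs{\operatorname{Im}z}<\rho},\\
\text{and there is $b>0$ with $\ell''(s)<0$ for $\abs s<b$ and $\ell''(s)>0$
for $\abs s>b$.}
\end{gathered}\tag{B}
\end{equation}
We prove that there is no other process under either condition.

Bivariate summaries are known to leave much freedom: \citet{strobs15} found very
different max-stable processes, moving maxima among them, with a common tail
correlation function. The closest uniqueness result known to us is in
Section~4.1 of the preprint \citet{hrbs}. It shows that a H\"usler--Reiss law
with collinear sites, and thus the normal model, is determined by its bivariate
margins among all max-stable laws. More generally, \eqref{cond:A} says that the
translates of $\psi$ have monotone likelihood ratios, and such statistical
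experiments can be described by their pairwise power functions; see
\citet[Chapter~9]{torg91}. We therefore regard case \eqref{cond:A} as
essentially known and include a short proof for completeness.

Our main contribution is case \eqref{cond:B}. The monotonicity argument works
for any finite set of sites, and no argument of that kind can cover the
$t$-model: We will see that it has trivariate margins which are \emph{not}
determined by their three pairs. Uniqueness is restored on an interval, and
indeed on every infinite subset of $[0,1]$. The proof examines the bivariate
exponent measures at the boundary of their support. This idea comes from the
covariogram problem for convex bodies, where the boundary reveals the curvatures
at points with parallel tangents (\citet{bisv02}). In our setting the competitor
is an arbitrary mixture of functions, so only an average of curvatures is
obtained. The main work is to show that the mixture is degenerate.

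Section~\ref{sec:auxiliary} translates the question into one about exponent
measures, settles case \eqref{cond:A} and provides an analytic continuation.
Section~\ref{sec:main} contains the uniqueness theorem. In
Section~\ref{sec:exceedances} it is applied to EVP, GPP and their domains of
attraction. Section~\ref{sec:counter} shows that neither the condition on the
sites nor that on the kernel can be dropped. Background on exponent measures and
vague convergence can be found in \citet[Chapters~3 and~5]{resn87}.

\section{Auxiliary Results on Exponent Measures}\label{sec:auxiliary}

Conditions \eqref{cond:A} and \eqref{cond:B} are preserved if $\psi$ is replaced
by $\beta\psi(\beta\,\cdot)$. In the proofs we can, therefore, take $\beta=1$.

For $T\subset\R$ let $\nu^0$ be the measure on $\R^T$, with its product
$\sigma$-field, which is the image of $e^{-y}\,dx\,dy$ under
\[
\R^2\ni(x,y)\mapsto u=\bigl(y+\ell(t-x)\bigr)_{t\in T}.
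\]
For $x_1,\dots,x_d<0$ we have
\[
\nu^0\bigl(u(t_j)>-\log\abs{x_j}\text{ for some }j\bigr)
=\int_{-\infty}^\infty\max_{j\le d}\bigl(\abs{x_j}\psi(s-t_j)\bigr)\,ds,
\]
and likewise with ``all $j$'' and the minimum. Thus $\nu^0$ is the exponent
measure of $-\log\abs{\bfeta}$. Its univariate margins equal $e^{-y}\,dy$.

We say that a measure $\nu$ on $\R^T$ \textit{matches} $\nu^0$ on $T$ if, for all
$s,t\in T$, the pair $(u(s),u(t))$ has the same image measure under $\nu$ and
$\nu^0$. Then $\nu(\abs{u(t)}\le C)<\infty$ for every $C$; in particular, $\nu$
is $\sigma$-finite.

For finite $S\subset T$ put
$E_S:=[-\infty,\infty]^S\setminus\set{(-\infty,\dots,-\infty)}$. Measures $\nu_S$
on $E_S$ are called \textit{consistent} if, for $S'\subset S$, the projection of
$\nu_S$ agrees with $\nu_{S'}$ on $E_{S'}$.

\begin{lemma}\label{lem:kolmogorov}
If a consistent family $(\nu_S)$ agrees with the margins of $\nu^0$ for
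$\abs S\le2$, then it is the family of margins of a measure which matches
$\nu^0$ on $T$.
\end{lemma}

\begin{proof}
A point of $E_S\setminus\R^S$ has a coordinate $+\infty$, or it has a finite
coordinate and a coordinate $-\infty$. These points form a null set by the
assumption on the pairs. So $(\nu_S)$ is a projective family on the spaces
$\R^S$. Fix $t_0\in T$ and a function $r>0$ with $\int r(y)e^{-y}\,dy=1$. Apply
Kolmogorov's extension theorem to the probability measures $r(u(t_0))\,d\nu_S$,
$S\ni t_0$, and divide by $r(u(t_0))$.
\end{proof}

\begin{prop}\label{prop:concave}
Under condition \eqref{cond:A}, a measure $\nu$ which matches $\nu^0$ on an
arbitrary set $T$ equals $\nu^0$.
\end{prop}

\begin{proof}
We may take $T$ finite. Put $t_0:=\min T$ and condition both measures on
$u(t_0)=y$. The conditional survival functions $G_t(\cdot\mid y)$ of the single
coordinates are the same for both. Under $\nu^0$ the conditional law is that of
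$(y+\ell(t-X)-\ell(t_0-X))_{t\in T}$, where $X$ has density $\psi(t_0-\cdot)$.
By concavity every coordinate is nondecreasing in $X$. Hence
\[
\int\nu\bigl(u(s)>a,\,u(t)>a'\mid y\bigr)e^{-y}\,dy
=\int\min\bigl(G_s(a\mid y),G_t(a'\mid y)\bigr)e^{-y}\,dy<\infty.
\]
The left integrand is at most the right one, so they agree for almost every $y$
and all rational $a,a'$. For such $y$ the events $\set{u(t)>a_t}$, $t\in T$, with
rational $a_t$ are nested up to null sets. Their intersection thus has
conditional probability $\min_tG_t(a_t\mid y)$, as it has under $\nu^0$.
\end{proof}

From here to Lemma~\ref{lem:count} we assume \eqref{cond:B}. Put
$p^*:=\ell'(-b)=\max_{\R}\abs{\ell'}$, and denote the largest increment of $\ell$
over an interval of length $h>0$ by
\[
m(h):=\sup_{c\in\R}\bigl(\ell(c+h/2)-\ell(c-h/2)\bigr).
\]

\begin{lemma}\label{lem:kernel}
\begin{itemize}
\item[(i)] The supremum is attained at a unique point $\gamma_0(h)$. The
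functions $m>0$ and $\gamma_0$ are real analytic on $(0,\infty)$, we have
$p:=m'>0$, $k:=-m''>0$, $p(0+)=p^*$, and
\begin{equation}\label{eqn:superlevel}
\set{\ell'>p(h)}=\bigl(\gamma_0(h)-h/2,\,\gamma_0(h)+h/2\bigr).
\end{equation}
\item[(ii)] Put $\theta_0:=-2\gamma_0'$. There are $0\le h_0<h_1<\infty$ such
that $\theta_0>0$ on $(h_0,h_1]$ and $\theta_0(h)\to0$ as $h\downarrow h_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The odd function $\ell'$ increases strictly on $(-\infty,-b]$ from a limit
$p_*\ge0$ to $p^*$, and it decreases strictly on $[-b,0]$ to $0$. For
$q\in(p_*,p^*)$ we thus have $\set{\ell'>q}=(a_-,a_+)$ with $a_-<-b<a_+<0$. The
endpoints are analytic in $q$, with derivatives $1/\ell''(a_\pm)$. The length
$h=a_+-a_-$ has a negative derivative and decreases from $\infty$ to $0$; let
$p(h)$ be its inverse. Among all intervals $I$, the integral
$\int_I(\ell'-p(h))$ is maximal exactly for the one with endpoints $a_-,a_+$.
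Hence $\gamma_0=(a_-+a_+)/2$, $m=\ell(a_+)-\ell(a_-)$ and $m'=p$. This proves (i).

Near $-b$ we can write $p^*-\ell'=r^{2j}$, where $j\in\N$ and $r$ is analytic
with $r(-b)=0$, $r'(-b)>0$. Then $a_\pm=r^{-1}(\pm\sigma)$ with
$\sigma=(p^*-q)^{1/(2j)}$. As analytic functions of $\sigma$ near zero, $h$ has
a positive derivative and $\gamma_0$ is even. Consequently $\theta_0(0+)=0$. On
the other hand $\gamma_0(h)<-h/2\to-\infty$ as $h\to\infty$, so that
$\theta_0(h_1)>0$ for some $h_1$. Take for $h_0$ the last zero of $\theta_0$ in
$[0,h_1]$, where $\theta_0(0):=0$.
\end{proof}

\begin{exam}\upshape
For the $t$-density with $\alpha$ degrees of freedom one finds
\[
m(h)=(\alpha+1)\operatorname{arsinh}\frac h{2\sqrt\alpha},\qquad
\gamma_0(h)=-\sqrt{\alpha+h^2/4},\qquad
\theta_0(h)=\frac h{\sqrt{4\alpha+h^2}}.
\]
Here $h_0=0$, and $h_1$ is arbitrary.
\end{exam}

Let $\mathcal H$ be the Polish space of holomorphic functions on $\Sigma$ which
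are real on $\R$. The next lemma adapts the classical fact that an analytic
covariance function yields analytic paths (cf.\ \citet{bely59}). The additional
point is that all bivariate margins are continued as well.

\begin{lemma}\label{lem:continuation}
Let $T\subset[0,1]$ be countably infinite, and let $\nu$ match $\nu^0$ on $T$.
Then $\nu$ is the projection of a Borel measure on $\mathcal H$ which matches
$\nu^0$ on all of $\R$.
\end{lemma}

\begin{proof}
Let $t^*$ be an accumulation point of $T$, and put $\phi_n(z):=z^ne^{-z^2}$,
$n\ge0$. Denote by $\Phi_n(z)$ the function
$(x,y)\mapsto\phi_n(y+\ell(z-x))$. Since
$\abs{\ell(z-x)-\ell(-x)}\le C\abs z$, it is bounded by a multiple of
$\exp(-(y+\ell(-x))^2/2)$, locally uniformly in $z\in\Sigma$. This bound belongs
to $L^2(e^{-y}\,dx\,dy)$, and so $\Phi_n$ is a holomorphic map from $\Sigma$ into
that space.

By the identity theorem, a vector orthogonal to all $\Phi_n(t)$, $n\ge0$,
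$t\in T$, is orthogonal to all $\Phi_n(z)$, $z\in\Sigma$. The latter thus lie in
the closed span of the former. Inner products involve only two sites, so
$\Phi_n(t)\mapsto\phi_n(u(t))$ extends to a linear isometry $U$ from this span
into $L^2(\nu)$. The maps $W_n:=U\Phi_n$ are holomorphic. If
$\sum_ja_j(z-z_0)^j$ is a local expansion of $W_n$ and $r$ is less than its
radius of convergence, then $\sum_j\abs{a_j}r^j\in L^2(\nu)$ is finite almost
everywhere. Covering $\Sigma$ by countably many discs, we obtain versions of the
$W_n$ with holomorphic paths.

For $\nu$-almost every $u$ we have $W_n(t)=\phi_n(u(t))$ and
$\abs{u(t)-u(s)}\le p^*\abs{t-s}$ for all $n$ and all $s,t\in T$. Fix such a
$u$. It is bounded on $T$, and hence $W_0(t^*)\ne0$. The meromorphic function
$\tilde u:=W_1/W_0$ is, thus, regular at $t^*$, and it equals $u$ on $T$. The
identity theorem gives $W_n=\phi_n(\tilde u)$ away from its poles. A pole would
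be an essential singularity of $W_0=\exp(-\tilde u^2)$, so there are none. Being
real on $T$, the function $\tilde u$ belongs to $\mathcal H$.

Finally, for all $s,t\in\R$ and $j,n\ge0$,
\[
\int\phi_j(\tilde u(s))\,\phi_n(\tilde u(t))\,d\nu
=\langle\Phi_j(s),\Phi_n(t)\rangle.
\]
After multiplication by the density $(a,a')\mapsto\exp(-a^2-a'^2)$, the image of
$\nu$ under $(\tilde u(s),\tilde u(t))$ and the corresponding margin of $\nu^0$
are therefore finite measures with equal moments. The second has a finite moment
generating function, so they coincide.
\end{proof}

\section{Uniqueness of the Exponent Measure}\label{sec:main}

Let $\nu$ be a measure on $\mathcal H$ which matches $\nu^0$ on $\R$. It is
concentrated on the set $\mathcal U$ of those $u\in\mathcal H$ which satisfy
$\abs{u'}\le p^*$ on $\R$ and
\[
F_u(c,h):=m(h)-u(c+h/2)+u(c-h/2)\ge0,\qquad c\in\R,\ h>0.
\]
We study the chords of the graph of $u$ for which equality holds. The midpoint
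of a chord is
\[
M_u(c,h):=\Bigl(c,\ \frac{u(c-h/2)+u(c+h/2)}2\Bigr).
\]
A \textit{contact curve} of $u$ is a real analytic function
$\gamma:(0,\infty)\to\R$ with $F_u(\gamma(h),h)=0$ for all $h$. We then write
$\theta_\gamma:=-2\gamma'$ and $M_\gamma(h):=M_u(\gamma(h),h)$.

\begin{lemma}\label{lem:contact}
Let $u\in\mathcal U$.
\begin{itemize}
\item[(i)] The zero set of $F_u$ is the disjoint union of at most countably many
isolated points and of the graphs of at most countably many contact curves.
\item[(ii)] Every contact curve satisfies $\abs{\theta_\gamma}<1$ and
\[
\partial_c^2F_u(\gamma(h),h)=\frac{4k(h)}{1-\theta_\gamma(h)^2},\qquad
M_\gamma'(h)=-\frac{\theta_\gamma(h)}2\,\bigl(1,p(h)\bigr).
\]
The interval $I_\gamma(h):=(\gamma(h)-h/2,\gamma(h)+h/2)$ is a connected
component of $\set{u'>p(h)}$.
\item[(iii)] If $I$ is an interval of length $h/2$, then
$\set{c\in I:F_u(c,h)<\eps}$ has diameter at most $C_h\sqrt\eps$, where $C_h$ does
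not depend on $u$, $I$ or $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
At a zero $(c,h)$ put $s=c-h/2$ and $t=c+h/2$. The function
$m(t-s)-u(t)+u(s)$ has a minimum there in each of the variables $s$ and $t$, so
that
\begin{equation}\label{eqn:minimum}
u'(s)=u'(t)=p(h),\qquad u''(s)\ge k(h),\qquad -u''(t)\ge k(h).
\end{equation}
In particular $\partial_c^2F_u=u''(s)-u''(t)>0$. By the implicit function
theorem, the nearby solutions of $\partial_cF_u=0$ form an analytic graph
$c=\gamma(h)$, which contains all nearby zeros of $F_u$. Since
$F_u(\gamma(h),h)$ is analytic, either the zero is isolated or $F_u$ vanishes on
this graph. In the second case we differentiate $u'(\gamma(h)\mp h/2)=p(h)$ and
get
\[
u''(s)(1+\theta_\gamma)=2k,\qquad -u''(t)(1-\theta_\gamma)=2k.
\]
Together with \eqref{eqn:minimum} this gives $\abs{\theta_\gamma}<1$ and the two
formulas in (ii). The set of non-isolated zeros is closed in
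$\R\times(0,\infty)$, and it is locally a single analytic graph with
$\abs{\gamma'}<1/2$. Each local piece therefore extends uniquely to
$(0,\infty)$, which proves (i).

As $r$ increases, $\gamma(r)-r/2$ decreases and $\gamma(r)+r/2$ increases, from
a common limit at $r=0$. Thus $u'$ takes on $I_\gamma(h)$ only the values $p^*$
and $p(r)$, $r<h$. They exceed $p(h)$, which is its value at both endpoints.
This completes (ii).

For $0<r\le h/2$, exchange the right endpoints of the chords over $[s,t]$ and
$[s+r,t+r]$. As $u(t+r)-u(s)\le m(h+r)$ and $u(t)-u(s+r)\le m(h-r)$, we obtain
for any $c$
\[
F_u(c,h)+F_u(c+r,h)\ge2m(h)-m(h+r)-m(h-r)\ge r^2\min_{[h/2,\,3h/2]}k,
\]
which implies (iii).
\end{proof}

For Borel functions $v\ge0$ on $\R^2$ define
\begin{align*}
N_h(v)&:=\int\sum_\gamma v(M_\gamma(h))\,\nu(du),\\
K_h(v)&:=\int\sum_\gamma\sqrt{1-\theta_\gamma(h)^2}\;v(M_\gamma(h))\,\nu(du),\\
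J_h(v)&:=\int\sum_\gamma\theta_\gamma(h)\,v(M_\gamma(h))\,\nu(du),
\end{align*}
the last one if $N_h(v)<\infty$. The sums run over the contact curves of $u$.
They are jointly measurable in $(u,h)$, because the triples $(u,c,h)$ for which
$(c,h)$ is a non-isolated zero of $F_u$ form a Borel set with countable sections
in $c$. The same applies to the isolated zeros.

A superscript $0$ marks these quantities for $\nu^0$. The function
$y+\ell(\cdot-x)$ has the single contact curve $x+\gamma_0$, with midpoint
$(x+\gamma_0(h),y+g_0(h))$, where $g_0(h)\le\ell(0)$ is the second coordinate of
$M_\ell(\gamma_0(h),h)$. Hence $\abs{\theta_0}<1$ and
\begin{equation}\label{eqn:model_values}
N_h^0(v)=e^{g_0(h)}\iint v(c,y)e^{-y}\,dc\,dy,\qquad
K_h^0=\sqrt{1-\theta_0(h)^2}\,N_h^0,\qquad J_h^0=\theta_0(h)N_h^0.
\end{equation}
The next two lemmas extract from the bivariate margins an identity for $K_h$ and
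an inequality for $N_h$.

\begin{lemma}\label{lem:edge}
For almost every $h>0$ we have $K_h=K_h^0$ as measures on $\R^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:contact}(i) and Fubini's theorem, almost every $h$ has the
property that, for $\nu$-almost every $u$, all zeros of $F_u(\cdot,h)$ lie on
contact curves. Fix such an $h$ and a continuous $v\ge0$ with compact support,
and put
\[
A_\eps(u):=\eps^{-1/2}\int v(M_u(c,h))\,1(F_u(c,h)<\eps)\,dc.
\]
For each $c$ the integrand depends on $u$ at two sites only. Therefore
$\int A_\eps\,d\nu=\int A_\eps\,d\nu^0$.

The zeros of $F_u(\cdot,h)$ are nondegenerate minima, and a compact interval
contains finitely many of them. Around each, the set $\set{F_u(\cdot,h)<\eps}$ is
an interval of length asymptotic to $2(2\eps/\partial_c^2F_u)^{1/2}$.
Lemma~\ref{lem:contact}(ii) yields
\[
\lim_{\eps\downarrow0}A_\eps(u)
=\sqrt{\frac2{k(h)}}\sum_\gamma\sqrt{1-\theta_\gamma(h)^2}\;v(M_\gamma(h)).
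\]
By Lemma~\ref{lem:contact}(iii), the compact support of $v$ and
$\abs{u'}\le p^*$, we have $A_\eps(u)\le C\,1(\abs{u(0)}\le C)$ with $C$
independent of $u$ and $\eps$. This bound is integrable for both measures, and
dominated convergence gives $K_h(v)=K^0_h(v)$.
\end{proof}

Write $\nabla_qv:=\partial_1v+q\,\partial_2v$, and take $h_0,h_1$ from
Lemma~\ref{lem:kernel}. Let $\mathcal V$ be the set of continuously
differentiable functions $v\ge0$ on $\R^2$ for which
$e^{-y}(v+\abs{\partial_1v}+\abs{\partial_2v})$ is bounded, $e^{-y}v$ is
integrable, and
\[
\nabla_qv\ge0\qquad\text{for all }q\in[p(h_1),p^*].
\]

\begin{lemma}\label{lem:count}
For $0<h\le h_1$ and $v\in\mathcal V$ we have $N_h(v)\le N_h^0(v)<\infty$.
\end{lemma}

\begin{proof}
Put $\Delta:=(h,m(h))$ and $w(z):=\sum_{j\ge0}v(z-(j+1/2)\Delta)$, $z\in\R^2$.
Since $m(h)>0$, the series and its first derivatives converge locally uniformly.
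We have $\nabla_qw\ge0$ for $q\in[p(h_1),p^*]$ and
$w(z+\Delta/2)-w(z-\Delta/2)=v(z)$.

For a contact curve $\gamma$ of $u$, the points $M_\gamma(h)\pm\Delta/2$ are the
endpoints of the graph of $u$ over $I_\gamma(h)$. Thus
\[
v(M_\gamma(h))=\int_{I_\gamma(h)}(\nabla_{u'(t)}w)(t,u(t))\,dt.
\]
The intervals $I_\gamma(h)$ are distinct components of $\set{u'>p(h)}$, and the
integrand is nonnegative on this whole set. Consequently
\begin{equation}\label{eqn:count}
\sum_\gamma v(M_\gamma(h))\le
\int_{-\infty}^\infty1(u'(t)>p(h))\,(\nabla_{u'(t)}w)(t,u(t))\,dt.
\end{equation}
By \eqref{eqn:superlevel}, equality holds for $u=y+\ell(\cdot-x)$.

The pair $(u(t),u'(t))$ has the same image measure under $\nu$ and $\nu^0$.
Indeed, this is true for difference quotients in place of $u'(t)$, and we can
pass to the limit in the integral of a continuous function with compact support,
because $\nu(\abs{u(t)}\le C)<\infty$. By Tonelli's theorem the right side of
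\eqref{eqn:count} has the same integral under both measures, namely $N^0_h(v)$.
\end{proof}

We can now prove the main result of this paper. The remaining ingredient is that
$J_h$ governs the change of $N_h$ with $h$. If the slopes $\theta_\gamma$ differed
from $\theta_0$, the strict concavity of $\sqrt{1-\theta^2}$ would push $N_h$
above the bound just obtained.

\begin{theorem}\label{thm:main}
Suppose that $\psi$ satisfies condition \eqref{cond:B} and that $T\subset[0,1]$
is infinite. Then $\nu^0$ is the only measure on $\R^T$ which has the bivariate
margins of $\nu^0$.
\end{theorem}

\begin{proof}
Every finite subset of $T$ lies in a countably infinite one. By
Lemma~\ref{lem:continuation} it is, therefore, enough to consider a measure $\nu$
on $\mathcal H$ which matches $\nu^0$ on $\R$. Put
\[
v(c,y):=\frac{e^y}{\cosh(\lambda c)\cosh(\lambda y)}.
\]
As $\lambda\downarrow0$ we have $\nabla_qv=(q+O(\lambda))v$ and
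$\nabla_q\nabla_{q'}v=(qq'+O(\lambda))v$, uniformly on $\R^2$ and in
$q,q'\in[p(h_1),p^*]$. Since $p(h_1)>0$, we can fix $\lambda>0$ such that $v$ and
all $v_r:=\nabla_{p(r)}v$, $0<r\le h_1$, belong to $\mathcal V$ and satisfy
$0<v_r\le Cv$.

By Lemma~\ref{lem:contact}(ii) the derivative of $r\mapsto v(M_\gamma(r))$ is
$-\frac12\theta_\gamma(r)v_r(M_\gamma(r))$. Every contact curve is defined for
all $r>0$, and so
\begin{equation}\label{eqn:transport}
N_{h_1}(v)-N_h(v)=-\frac12\int_h^{h_1}J_r(v_r)\,dr,\qquad0<h<h_1.
\end{equation}
Fubini's theorem applies here, since $N_r(v_r)\le CN^0_r(v)$ is bounded in $r$
by Lemma~\ref{lem:count} and \eqref{eqn:model_values}. The same equation holds
for $\nu^0$. Consider now
\[
R(r):=\int\sum_\gamma\Bigl(1-\theta_\gamma(r)\theta_0(r)
-\sqrt{1-\theta_\gamma(r)^2}\sqrt{1-\theta_0(r)^2}\Bigr)
v_r(M_\gamma(r))\,\nu(du).
\]
By the Cauchy--Schwarz inequality the bracket is nonnegative, and it vanishes
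only if $\theta_\gamma(r)=\theta_0(r)$. We have
$R(r)=(N_r-\theta_0J_r-(1-\theta_0^2)^{1/2}K_r)(v_r)$, and the corresponding
expression for $\nu^0$ is zero. Subtracting it, we obtain from
Lemmas~\ref{lem:edge} and~\ref{lem:count} for almost every $r\in(h_0,h_1)$
\[
0\le R(r)=(N_r-N_r^0)(v_r)+\theta_0(r)(J_r^0-J_r)(v_r)
\le\theta_0(r)(J_r^0-J_r)(v_r).
\]
As $0<\theta_0(r)<1$, this implies $R(r)\le(J_r^0-J_r)(v_r)$. Now use
\eqref{eqn:transport}, Lemma~\ref{lem:count} at $h_1$, and
$N_h\ge K_h=K_h^0$. For almost every $h\in(h_0,h_1)$ they give
\begin{align*}
\frac12\int_h^{h_1}R(r)\,dr
&\le(N_{h_1}-N_{h_1}^0)(v)+(N_h^0-N_h)(v)\\
&\le\Bigl(1-\sqrt{1-\theta_0(h)^2}\Bigr)N_h^0(v).
\end{align*}
The last term tends to zero as $h\downarrow h_0$ by Lemma~\ref{lem:kernel}(ii).
Hence $R=0$ almost everywhere on $(h_0,h_1)$.

For $\nu$-almost every $u$, each contact curve therefore satisfies
$\gamma=x+\gamma_0$ on $(h_0,h_1)$, with some $x\in\R$. By \eqref{eqn:minimum},
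\[
u'(x+\gamma_0(h)+h/2)=p(h)=\ell'(\gamma_0(h)+h/2),\qquad h_0<h<h_1.
\]
The points $\gamma_0(h)+h/2$ fill an open interval, and analyticity yields
$u=y+\ell(\cdot-x)$ on $\R$ for some $y$. So almost every $u$ either has no
contact curve or belongs to $B:=\set{y+\ell(\cdot-x):(x,y)\in\R^2}$.

The set $B$ is parametrized bijectively by $(x,y)$. Let $\mu$ be the measure on
$\R^2$ which corresponds to the restriction of $\nu$ to $B$. Then
$K_h/(1-\theta_0(h)^2)^{1/2}$ is the translate of $\mu$ by
$(\gamma_0(h),g_0(h))$, and Lemma~\ref{lem:edge} shows that
$\mu=e^{-y}\,dx\,dy$. The restriction of $\nu$ to $B$ is, thus, all of $\nu^0$.
Since $\nu$ and $\nu^0$ give the same finite mass to each set
$\set{\abs{u(0)}\le C}$, no mass is left outside $B$.
\end{proof}

\section{Consequences for Exceedances}\label{sec:exceedances}

In this section $T\subset[0,1]$, and we suppose that either \eqref{cond:A} holds,
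or \eqref{cond:B} holds and $T$ is infinite. For $T=[0,1]$ this includes the
three one-dimensional models of \citet{dehap06}, for every $\beta>0$ and all
degrees of freedom.

\begin{cor}\label{cor:maxid}
Let $\bfxi=(\xi_t)_{t\in T}$ have max-infinitely divisible finite dimensional
distributions, and suppose that $(\xi_s,\xi_t)$ is distributed as
$(\eta_s,\eta_t)$ for all $s,t\in T$. Then $\bfxi$ and $(\eta_t)_{t\in T}$ have
the same finite dimensional distributions. If $T=[0,1]$ and $\bfxi\in C[0,1]$,
then $\bfxi$ satisfies \eqref{eqn:model}.
\end{cor}

\begin{proof}
For finite $S$, the vector $(-\log\abs{\xi_t})_{t\in S}$ is max-infinitely
divisible with Gumbel margins. Its distribution function thus has the form
$a\mapsto\exp(-\nu_S(u\not\le a))$ with a unique measure $\nu_S$ on $E_S$
(\citet[Proposition~5.8]{resn87}). By uniqueness these measures are consistent.
Apply Lemma~\ref{lem:kolmogorov} and then Proposition~\ref{prop:concave} or
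Theorem~\ref{thm:main}.
\end{proof}

In particular, consider a standard GPP which corresponds to an arbitrary standard
EVP in $C[0,1]$. If its bivariate upper tails are those of $\bfV$, then by
homogeneity this EVP has the bivariate margins of $\bfeta$. The GPP consequently
has the distribution function $1-\norm f_D$ for all small threshold functions
$f$.

We did not assume that the competing exponent measure is homogeneous. This is
what makes the next result possible, since limits along subsequences need not be
homogeneous a priori.

\begin{cor}\label{cor:attraction}
Let $\bfX=(X_t)_{t\in T}$ be any process with nonpositive values. If
\begin{equation}\label{eqn:attraction}
\lim_{c\downarrow0}\frac{P(X_{t_j}>cx_j,\ 1\le j\le d)}c
=\int_{-\infty}^\infty\min_{j\le d}\bigl(\abs{x_j}\psi(s-\beta t_j)\bigr)\,ds,
\qquad t_j\in T,\ x_j<0,
\end{equation}
holds for $d\le2$, then it holds for every $d\in\N$.
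\end{cor}

\begin{proof}
We may take $T$ countable. For finite $S\subset T$ let $\mu_{c,S}$ be $c^{-1}$
times the distribution of $(\log(c/\abs{X_t}))_{t\in S}$ on $E_S$. By the case
$d=1$, these measures stay bounded on compact sets as $c\downarrow0$. Any
sequence $c_n\downarrow0$ therefore has a subsequence along which $\mu_{c,S}$
converges vaguely for every $S$. The limits $\nu_S$ are consistent, because the
preimage of a compact subset of $E_{S'}$ under the projection is compact in
$E_S$. For $\abs S\le2$ they are the margins of $\nu^0$, by
\eqref{eqn:attraction}. As in the preceding proof, they are then the margins of
$\nu^0$ for all $S$. So $\mu_{c,S}$ converges vaguely to this margin as
$c\downarrow0$. The orthant $\set{u(t_j)>-\log\abs{x_j},\,j\le d}$ is a
relatively compact continuity set, and \eqref{eqn:attraction} follows.
\end{proof}

Relation \eqref{eqn:attraction} is the finite dimensional counterpart of the
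leading term in the $\delta$-neighborhood condition of \citet{aulfa11}.
Corollary~\ref{cor:attraction} asserts neither tightness in $C[0,1]$ nor a rate
of convergence.

\section{Examples of Non-Uniqueness}\label{sec:counter}

We first show that Theorem~\ref{thm:main} fails for three sites, in contrast to
Proposition~\ref{prop:concave}. The construction moves mass between alternate
vertices of a box, a device known in tomography as a switching component. The
hypothesis is satisfied by every $t$-density, with $s^*=\sqrt\alpha$.

\begin{prop}\label{prop:three}
Suppose that $\ell$ is infinitely differentiable near a point $s^*$ with
$\ell''(s^*)=0\ne\ell'''(s^*)$, and let $t\in(0,1)$. For every sufficiently small
$\eps>0$ there is a trivariate max-stable law which differs from that of
$(\eta_{t-\eps},\eta_t,\eta_{t+\eps})$ and has the same three bivariate margins.
\end{prop}

\begin{proof}
Put $z_j(a):=\psi(s^*+\eps(a+j))$ and $z:=(z_{-1},z_0,z_1)$. The $D$-norm of the
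given vector is $\eps\int\max_j\abs{x_j}z_j(a)\,da$. With
$\tau:=\eps^3\ell'''(s^*)/2$ define
\[
f_\pm(a):=\frac1\tau\Bigl(\log\frac{z_{\pm1}(a)}{z_0(a)}\mp\eps\ell'(s^*)\Bigr)
\mp\frac13.
\]
By Taylor's formula these functions extend smoothly in $(\eps,a)$ to $\eps=0$,
where $f_\pm(a)=a\pm a^2$. Consider the four equations
\begin{equation}\label{eqn:box}
f_-(a_1)-f_-(a_2)=f_-(a_3)-f_-(a_4)=f_+(a_1)-f_+(a_4)=f_+(a_3)-f_+(a_2)=r.
\end{equation}
For $\eps=0$ and $r=7/24$ they are solved by
$(a_1,\dots,a_4)=(31,-11,1,29)/24$. The Jacobian matrix at this point is
\[
\frac1{12}\begin{pmatrix}-19&-23&0&0\\0&0&11&17\\43&0&0&-41\\0&-1&13&0
\end{pmatrix}.
\]
It has determinant $210000/12^4$, and it maps $(53,-109,107,19)/125$ to
$(1,1,1,1)$. The implicit function theorem provides, for small $\eps$ and for $r$
in a compact interval $I$ around $7/24$, smooth solutions $a_i(r)$ with
$a_i'(r)\ne0$. We can also arrange $r\ne0$ and $f_\pm(a_1)\ne f_\pm(a_3)$ on $I$.

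Put $\zeta^i:=z(a_i)/z_0(a_i)$ for $i=1,3$ and
$\zeta^i:=e^{\tau r}z(a_i)/z_0(a_i)$ for $i=2,4$. By \eqref{eqn:box} these
vectors have the form
\[
(A,B,C),\quad(A,B',C'),\quad(A',B,C'),\quad(A',B',C),
\]
with $A\ne A'$, $B\ne B'$ and $C\ne C'$. Let $\bar\zeta^1,\dots,\bar\zeta^4$ be
the other vertices of this box. The two quadruples have the same projection onto
each coordinate plane. For continuous $H\ge0$ on $[0,\infty)^3$, homogeneous of
degree one, put
\[
\Lambda(H):=\eps\int H(z(a))\,da
+\kappa\int_I\sum_{i=1}^4\bigl(H(\bar\zeta^i)-H(\zeta^i)\bigr)\,dr.
\]
The substitutions $a=a_i(r)$ turn the subtracted terms into
$\kappa\int H(z(a))g(a)\,da$ with a bounded function $g$. For small $\kappa>0$,
therefore, $\Lambda$ is the integral with respect to a positive measure, and
$\exp(-\Lambda(\max_j\abs{x_j}z_j))$, $x_j\le0$, is a max-stable distribution
function.

The term with $\kappa$ vanishes if $H$ depends on two coordinates only, so the
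bivariate margins are unchanged. For $H(z)=(z_{-1}z_0z_1)^{1/3}$ its integrand
equals
\[
-(A^{1/3}-A'^{1/3})(B^{1/3}-B'^{1/3})(C^{1/3}-C'^{1/3}),
\]
which is continuous and nowhere zero on $I$. As $\Lambda(H)$ is the exponent
measure of $\set{H>1}$ on the unit Fr\'echet scale, the trivariate law has
changed.
\end{proof}

Symmetry and unimodality, which are all that \citet{aulfa11} require of the shape
of $\psi$, do not imply uniqueness on the interval. This remains so if the
competitor has to be a model of the same type. The proof uses the familiar parity
construction of $d$-wise independent random variables.

\begin{prop}\label{prop:parity}
For every $d\in\N$ and $\beta>0$ there are two positive, symmetric and infinitely
differentiable densities $\psi_+,\psi_-$, strictly decreasing on $[0,\infty)$,
whose EVP on $[0,1]$ have the same $d$-variate margins but not the same
$(d+1)$-variate margins.
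\end{prop}

\begin{proof}
Put $n:=2^d$. Let $A_1^+,\dots,A_n^+$ be the subsets of $\set{0,\dots,d}$ of even
size and $A_1^-,\dots,A_n^-$ those of odd size. Define $s_j,s_j'$ by
\[
e^{-\eps s_j}=\frac12+\frac j{4n},\qquad e^{-\eps s_j'}=\frac12-\frac j{4n},
\qquad1\le j\le n,
\]
where $\eps>0$ is so small that these $2n$ numbers exceed $3$ and are more than
$3$ apart. Choose smooth, nonzero functions $\varphi_0,\dots,\varphi_d\ge0$ with
disjoint supports in $(0,1)$ and $\abs{\varphi_i'}<\eps$, and put
$\varphi_A:=\sum_{i\in A}\varphi_i$. Let $\ell_0$ be smooth and even, with
$\ell_0'<0$ on $(0,\infty)$ and $\ell_0(s)=-\eps\abs s$ for $\abs s\ge1$. The
functions
\[
\ell_\pm(s):=\ell_0(s)+\sum_{j=1}^n
\bigl(\varphi_{A_j^\pm}(\abs s-s_j)+\varphi_{A_j^\pm}(\abs s-s_j')\bigr)
\]
are smooth, even and strictly decreasing on $[0,\infty)$.

For finite $S\subset[0,1]$ and continuous $H$ on $[0,\infty)^S$, homogeneous of
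degree one, put $\Lambda_\pm(H):=\int H((e^{\ell_\pm(s+t)})_{t\in S})\,ds$. An
interval of length one meets at most one of the inserted patterns, and then
$\ell_0$ is linear on it. Shifting each pattern to the origin and using
$e^{-\eps s_j}+e^{-\eps s_j'}=1$, we obtain
\begin{equation}\label{eqn:parity}
\Lambda_+(H)-\Lambda_-(H)=\sum_{\sigma=\pm1}\int
\sum_{A\subset\set{0,\dots,d}}(-1)^{\abs A}
H\Bigl(\bigl(e^{-\eps(s+\sigma t)+\varphi_A(s+\sigma t)}\bigr)_{t\in S}\Bigr)\,ds.
\end{equation}
If $\abs S\le d$, then for each $s$ and $\sigma$ some $\varphi_i$ vanishes at all
points $s+\sigma t$, $t\in S$. The terms with and without this $i$ cancel, and
\eqref{eqn:parity} is zero. In particular $e^{\ell_+}$ and $e^{\ell_-}$ have the
same integral. Dividing by it gives densities $\psi_\pm$ whose EVP have equal
$d$-variate margins.

Now take $S=\set{t_0,\dots,t_d}$ with $\varphi_i(t_i)>0$, let $\bar t$ be the
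average of these points, and let $H$ be the geometric mean. The integrand in
\eqref{eqn:parity} becomes
\[
e^{-\eps(s+\sigma\bar t)}\prod_{i=0}^d
\Bigl(1-\exp\Bigl(\frac1{d+1}\sum_{t\in S}\varphi_i(s+\sigma t)\Bigr)\Bigr).
\]
It has the sign $(-1)^{d+1}$ wherever it is nonzero, and it is nonzero for
$\sigma=1$ and $s$ near $0$. The margins on $S$ are, therefore, different.
\end{proof}

Two questions remain. We do not know whether the pairs from a sufficiently rich
finite set of sites can determine the joint law in the $t$-model. Nor do we know
which rate holds in \eqref{eqn:attraction} for $d\ge3$ if the remainder is
$O(c^\delta)$ for $d\le2$.

\end{document}
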